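\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\def\H{\mathbb{H}}
\def\V{\mathbb{V}}
\def\U{\mathbb{U}}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\d{\mathrm{d}}
\def\dv{d_{\mathbb{V}}}
\def\W{\mathcal{W}}
\def\J{\mathcal{J}}

\begin{document}

\title{\textbf{Terminal costs on the energy space for controlled stochastic partial differential equations}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The variational theory of stochastic partial differential equations in a compact Gelfand triple $\V\subset\H\subset\V^*$ places the solution in $\V$ only at almost every time. We ask whether a terminal cost defined on $\V$ makes sense. Assume a strong form of fully local monotonicity, a matching growth bound, and a Dini-type condition on the time dependence of the coefficients. We prove that at each fixed positive time the solution lies in $\V$ almost surely, and that it converges in $\V$ in probability when uniformly Lipschitz feedbacks converge weakly. Optimal feedbacks therefore exist for nonnegative terminal costs that are lower semicontinuous in the norm of $\V$. The drift need not be a gradient, and the noise need only be Hilbert--Schmidt into $\H$, so that paths may leave $\V$ at a dense set of times. Monotonicity alone is not enough: we construct an autonomous, monotone, coercive operator of linear growth with a deterministic trajectory that starts in $\V$ and ends outside $\V$.
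\end{abstract}

\section{Introduction}

Consider a Gelfand triple
$$\V\subset\H\subset\V^*,$$
in which $\H$ is a separable Hilbert space with inner product $(\cdot,\cdot)$, and $\V$ is a reflexive Banach space embedded densely and compactly in $\H$. The duality between $\V^*$ and $\V$ is written $\langle\cdot,\cdot\rangle$. On a stochastic basis $(\Omega,\mathcal F,\{\mathcal F_t\},\P)$ satisfying the usual conditions, $W$ is a cylindrical Wiener process in a separable Hilbert space $\U$. We write $L_2=L_2(\U,\H)$ for the Hilbert--Schmidt operators.

Given a horizon $T>0$ and a feedback $\Phi:[0,T]\times\H\to\H$, the state solves
\begin{equation}\label{eq:state}
\d X_\Phi(t)=[A(t,X_\Phi(t))+\Phi(t,X_\Phi(t))]\,\d t+B(t,X_\Phi(t))\,\d W(t),\qquad X_\Phi(0)=x\in\H,
\end{equation}
where $A:[0,T]\times\V\to\V^*$ and $B:[0,T]\times\V\to L_2$ are Borel maps. Problem $(\mathcal P)$ is to minimize
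\begin{equation}\label{eq:cost}
J(\Phi)=\E\bigg[\int_0^T\big[f(t,X_\Phi(t))+g(\Phi(t,X_\Phi(t)))\big]\d t+h(X_\Phi(T))\bigg]
\end{equation}
over a set $\mathcal U$ of uniformly Lipschitz feedbacks.

Zong (2025) studies $(\mathcal P)$ for fully local monotone coefficients, following Lisei (2002) and Coayla-Teran et al.\ (2020). In Zong's formulation the terminal cost $h$ is defined on $\V$, and is lower semicontinuous only for the norm of $\V$. This is the natural setting if one wants to prescribe the final enstrophy of a fluid or the final gradient of a profile. However, the well-posedness theorem of R\"ockner, Shang and Zhang (2024) gives paths in $C([0,T];\H)\cap L^\beta(0,T;\V)$, and this gives no information in $\V$ at the single time $T$. We are led to the following question.
\begin{quote}
\emph{Does $X_\Phi(T)$ belong to $\V$, and does it depend continuously on $\Phi$ in the norm of $\V$?}
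\end{quote}

Under the standard hypotheses the answer is no. Theorem \ref{th:counter} gives an autonomous monotone operator, coercive and of linear growth, for which a solution of $X'=A(X)$ has $X(0)\in\V$ and $X(T)\notin\V$. Example \ref{ex:flat} shows that $(\mathcal P)$ may also have no minimizer.

The answer becomes yes under Hypothesis \ref{hyp:S}. It asks that the monotonicity inequality control a metric on $\V$, that $A$ obey a growth bound in the same metric, and that $A$ and $B$ have a modulus of continuity $\omega$ in time with $\int_0^T\sqrt{\omega(r)}\,\d r/r<\infty$. Under this hypothesis we prove the following.
\begin{itemize}
\item For each $t>0$, $X_\Phi(t)\in\V$ almost surely. If the monotonicity and growth bounds are global, then $\E\|X_\Phi(t)\|_\V^\beta\le C(1+\|x\|_\H^2)/t$ (Theorem \ref{th:reg}).
\item If uniformly Lipschitz feedbacks $\Phi_n$ converge weakly to $\Phi$ at each point, then $X_{\Phi_n}(T)\to X_\Phi(T)$ in $\V$ in probability (Theorem \ref{th:cont}).
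\item For nonnegative lower semicontinuous costs as in Hypothesis \ref{hyp:F}, problem $(\mathcal P)$ is well defined and has a solution (Theorem \ref{th:opt}).
\end{itemize}
This covers equations of $p$-Laplace type without a potential, porous medium equations, and the two-dimensional Navier--Stokes and Cahn--Hilliard equations. The exceptional null set depends on $t$ in an essential way: already for the heat equation, almost every path may lie outside $\V$ at a dense set of times (Example \ref{ex:paths}).

The closest earlier result that we know is due to Kruse and Larsson (2012). For semilinear equations with a self-adjoint linear part and globally Lipschitz nonlinearities, they obtain this borderline regularity at fixed times, with moments of every order. Their proof rests on the mild formulation. Gess (2012) treats quasilinear equations of gradient type by applying It\^o's formula to the potential, which requires spatially regular noise. For monotone equations, Breit and Hofmanov\'a (2016) prove $L^2$-based time regularity of order below $1/2$ for a nonlinear function of the solution, such as $|\nabla X|^{(p-2)/2}\nabla X$. For linear equations with symmetric drift and no time regularity, Bechtel and Veraar (2023) prove estimates in $L^p(0,T;\V)$ for some $p>2$. Neither of the last two estimates reaches a fixed time. To our knowledge, Theorem \ref{th:reg} is the first fixed-time result in $\V$ for a general class of variational equations that needs no semigroup, no potential and no additional spatial regularity of the noise.

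Our proof works with laws rather than paths. We compare the solution with one that runs slightly faster and is driven by the same Wiener process. This shows that the laws of the solution, averaged over two adjacent short time intervals, are close in a Wasserstein distance over $\V$. A dyadic iteration of Campanato type then reaches a single time. Comparing a solution with its time dilation is an idea of B\'enilan and Crandall (1981) for homogeneous deterministic equations. To absorb the local monotonicity terms, we weight the distance between solutions by a Lyapunov function, in the spirit of Hairer and Mattingly (2008).

Section 2 lists the assumptions. Section 3 proves the regularity theorem, and Section 4 applies it to $(\mathcal P)$. Section 5 contains the counterexamples and Section 6 the applications.

\section{Preliminaries}

The space $\V$ is separable, and its Borel sets are Borel in $\H$. We put $\|u\|_\V=\infty$ for $u\in\H\setminus\V$, which makes $\|\cdot\|_\V$ lower semicontinuous on $\H$.

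Fix constants $\beta>1$, $\zeta\ge0$, $K\ge1$, $c>0$, and a Borel function $\rho$ on $\V$ with
$$0\le\rho(u)\le K(1+\|u\|_\V^\beta)(1+\|u\|_\H)^\zeta.$$
For $u,v\in\V$ set
$$\Lambda(u,v)=K+\rho(u)+\rho(v),\qquad G(u,v)=K(1+\|u\|_\V^\beta+\|v\|_\V^\beta)(1+\|u\|_\H+\|v\|_\H)^\zeta.$$
We call $\rho=0$, $\zeta=0$ the \emph{global case}. The first hypothesis is the usual fully local monotone setting, with bounds that are uniform in time.

\begin{hypothesis}\label{hyp:A}
For all $t\in[0,T]$ and $u,v,w\in\V$:
\begin{itemize}
\item[(A.1)] (Hemicontinuity). $\lambda\mapsto\langle A(t,u+\lambda v),w\rangle$ is continuous on $\R$.
\item[(A.2)] (Local monotonicity). $2\langle A(t,u)-A(t,v),u-v\rangle\le\Lambda(u,v)\|u-v\|_\H^2$.
\item[(A.3)] (Coercivity). $2\langle A(t,u),u\rangle\le K(1+\|u\|_\H^2)-c\|u\|_\V^\beta$.
\item[(A.4)] (Growth). $\|A(t,u)\|_{\V^*}^{\beta/(\beta-1)}\le G(u,0)$.
\item[(B.1)] $\|B(t,u)-B(t,v)\|_{L_2}^2\le\Lambda(u,v)\|u-v\|_\H^2$.
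\item[(B.2)] $B(t,\cdot)$ is continuous on $\V$ for the norm of $\H$.
\item[(B.3)] $\|B(t,u)\|_{L_2}^2\le K(1+\|u\|_\H^2)$.
\end{itemize}
\end{hypothesis}

Our additional assumption is the following.

\begin{hypothesis}\label{hyp:S}
There are a complete metric $\dv$ on $\V$ that induces the norm topology, and a nondecreasing function $\omega:[0,T]\to[0,\infty)$ with
\begin{equation}\label{eq:dini}
\int_0^T\frac{\sqrt{\omega(r)}}{r}\,\d r<\infty,
\end{equation}
such that for all $s,t\in[0,T]$ and $u,v\in\V$:
\begin{itemize}
\item[(S.1)] (Size). The function $\Theta(u):=1+\dv(u,0)^2$ satisfies
$$K^{-1}(1+\|u\|_\V^\beta)\le\Theta(u)\le K(1+\|u\|_\V^\beta).$$
\item[(S.2)] (Strong local monotonicity).
$$2\langle A(t,u)-A(t,v),u-v\rangle\le\Lambda(u,v)\|u-v\|_\H^2-\dv(u,v)^2.$$
\item[(S.3)] (Growth).
$$\langle A(t,u),u-v\rangle^2\le G(u,v)\big[\dv(u,v)^2+\Lambda(u,v)\|u-v\|_\H^2\big].$$
\item[(S.4)] (Continuity in time).
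\begin{align*}
\langle A(t,u)-A(s,u),u-v\rangle^2&\le\omega(|t-s|)^2G(u,v)\big[\dv(u,v)^2+\Lambda(u,v)\|u-v\|_\H^2\big],\\
\|B(t,u)-B(s,u)\|_{L_2}^2&\le\omega(|t-s|)^2G(u,0).
\end{align*}
\end{itemize}
\end{hypothesis}

\begin{remark}\label{rem:two}
Suppose that $\beta=2$, that $A$ and $B$ do not depend on time, and that (S.2) holds with $\dv(u,v)$ a positive multiple of $\|u-v\|_\V$. Then the rest of Hypothesis \ref{hyp:S} follows from (A.4), after enlarging $K$. Other metrics are needed for degenerate equations; (S.2) is a metric version of the $G$-monotonicity of Breit and Hofmanov\'a (2016). Condition \eqref{eq:dini} allows every H\"older modulus, and also $(\log(eT/r))^{-\kappa}$ with $\kappa>2$.
\end{remark}

For $L>0$, let $\mathcal U_L$ be the set of maps $\Phi:[0,T]\times\H\to\H$ such that
$$\|\Phi(0,0)\|_\H\le L,\qquad\|\Phi(t,u)-\Phi(s,v)\|_\H\le L(|t-s|+\|u-v\|_\H).$$
We write $\Phi_n\rightharpoonup\Phi$ if $\Phi_n(t,u)\to\Phi(t,u)$ weakly in $\H$ for every $(t,u)$.

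\begin{hypothesis}\label{hyp:F}
The admissible set and the costs satisfy:
\begin{itemize}
\item[(C)] $\mathcal U$ is a nonempty subset of $\mathcal U_L$, sequentially closed under $\rightharpoonup$.
\item[(F.1)] $f:[0,T]\times\V\to[0,\infty]$ is Borel, and $f(t,\cdot)$ and $h:\V\to[0,\infty]$ are lower semicontinuous for the norm of $\V$.
\item[(F.2)] $g:\H\to[0,\infty]$ is weakly sequentially lower semicontinuous.
\end{itemize}
\end{hypothesis}

The admissible set of Zong (2025) satisfies (C), because its defining inequalities pass to weak limits.

We use the following result of R\"ockner, Shang and Zhang (2024), which is contained in Theorems 2.6 and 2.8 of the arXiv version.

\begin{theorem}\label{th:RSZ}
Under Hypothesis \ref{hyp:A}, for every $x\in\H$ and $\Phi\in\mathcal U_L$, equation \eqref{eq:state} has a pathwise unique probabilistically strong solution with paths in $C([0,T];\H)\cap L^\beta(0,T;\V)$. All moments of $\sup_t\|X_\Phi(t)\|_\H$ are finite, and $X_\Phi\in L^2(\Omega;C([0,T];\H))$ depends continuously on $x$.
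\end{theorem}

By conditioning on the initial value and the Yamada--Watanabe theorem, the equation can also be started at a time $s$ from an $\mathcal F_s$-measurable value, whose law then determines the law of the solution. We use It\^o's formula for $\|\cdot\|_\H^2$ (Liu and R\"ockner (2015), Theorem 4.2.5) with the usual localization. Together with (A.3), (B.3) and the Burkholder--Davis--Gundy inequality, it gives
\begin{equation}\label{eq:energy}
\E\sup_{t\le T}\|X_\Phi(t)\|_\H^2+\E\int_0^T\|X_\Phi(t)\|_\V^\beta\,\d t\le C(1+\|x\|_\H^2).
\end{equation}
Here and in the next two sections, $C$ may depend on $T$, $L$, $\omega$ and the constants in the hypotheses, but not on $x$, $t$ or $\Phi\in\mathcal U_L$.

\section{Regularity at fixed times}

Let $\mathcal P_2$ be the set of Borel probability measures on $\V$ that integrate $\Theta$. Let $\W$ be the quadratic Wasserstein distance associated with $\dv$. The space $(\mathcal P_2,\W)$ is complete, and $\W$-convergence implies weak convergence (Villani (2009), Chapter 6).

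Write $X=X_\Phi$ and let $\mu_t$ be the law of $X(t)$. For an interval $I$ and an integer $k\ge0$, define
$$\mu_I=\frac1{|I|}\int_I\mu_\tau\,\d\tau,\qquad\mu_{t,k}=\mu_{[t-2^{-k}t,\,t]}.$$
These averages belong to $\mathcal P_2$ by \eqref{eq:energy} and (S.1). Set
$$\theta_k=\omega(2^{-k}T)+2^{-k/3},\qquad\delta_k=\sum_{j>k}\sqrt{\theta_j}.$$
Since $\omega$ is nondecreasing, \eqref{eq:dini} gives $\omega(0)=0$, $\delta_0<\infty$ and $\delta_k\to0$.

\begin{theorem}\label{th:reg}
Assume Hypotheses \ref{hyp:A} and \ref{hyp:S}. Let $x\in\H$, $\Phi\in\mathcal U_L$ and $t\in(0,T]$. Then $X(t)\in\V$ almost surely. Moreover, with constants independent of $x$, $\Phi$ and $t$:
\begin{itemize}
\item[(i)] For every $R\ge1$,
$$\E\Big[\|X(t)\|_\V^\beta\,\mathbf 1_{\{\sup_{s\le T}\|X(s)\|_\H\le R\}}\Big]\le\frac{C_R}{t}.$$
\item[(ii)] If $\varphi:\V\to[-1,1]$ is $1$-Lipschitz for $\dv$ and $R\ge1\vee\|x\|_\H$, then for all $k\ge0$,
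$$\Big|\E\varphi(X(t))-\int\varphi\,\d\mu_{t,k}\Big|\le\frac{C_R\,\delta_k}{\sqrt t}+\frac{C(1+\|x\|_\H^2)}{R^2}.$$
\item[(iii)] In the global case, $\E\|X(t)\|_\V^\beta\le C(1+\|x\|_\H^2)/t$.
\end{itemize}
\end{theorem}

Put $M=1+\|x\|_\H^2$. We first work either in the global case or in the \emph{truncated case}, which means that for some $R_0$,
$$\|x\|_\H\le R_0\qquad\text{and}\qquad B(t,u)=0\ \text{ whenever }\|u\|_\H\ge R_0.$$
In the truncated case all constants may also depend on $R_0$.

Let $0\le s<s'\le T$. A \emph{clock} on $[s,s']$ is a continuous, piecewise affine map $\sigma:[s,s']\to[s,T]$ with $\sigma(s)=s$ and $1\le\dot\sigma\le2$. For a clock $\sigma$, let $Y^\sigma$ solve the uncontrolled equation
\begin{equation}\label{eq:Y}
\d Y^\sigma(\tau)=\dot\sigma(\tau)A(\sigma(\tau),Y^\sigma(\tau))\,\d\tau+\sqrt{\dot\sigma(\tau)}\,B(\sigma(\tau),Y^\sigma(\tau))\,\d W(\tau),\qquad Y^\sigma(s)=X(s).
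\end{equation}
Its coefficients satisfy Hypothesis \ref{hyp:A} with other constants, so it is well posed. Let $Z$ be the solution for the identity clock on $[s,T]$. Then $Z\circ\sigma$ solves \eqref{eq:Y} in the filtration $\{\mathcal F_{\sigma(\tau)}\}$, with the cylindrical Wiener process $\int_s^{\sigma(\tau)}\dot\sigma(\sigma^{-1}(r))^{-1/2}\,\d W(r)$ in place of $W$. By uniqueness in law,
\begin{equation}\label{eq:law}
Y^\sigma(\tau)\ \text{and}\ Z(\sigma(\tau))\ \text{have the same law for every }\tau\in[s,s'].
\end{equation}

\begin{lemma}\label{lem:clock}
In the global case and in the truncated case, there are $\varepsilon_0\in(0,1]$ and $C$ with the following property. Let $\sigma$ be a clock on $[s,s']$ with $\dot\sigma\le1+\varepsilon$ and $\omega(\sigma(\tau)-\tau)\le\varepsilon$ throughout, where $\varepsilon\le\varepsilon_0$. Then
\begin{equation}\label{eq:clock}
\E\int_s^{s'}\dv(X,Y^\sigma)^2\,\d\tau\le C\varepsilon^2\int_s^{s'}\big[M+\E\,\dv(X,0)^2\big]\d\tau+CM(s'-s)^2.
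\end{equation}
\end{lemma}

\begin{proof}
Write $Y=Y^\sigma$, $\ell=s'-s$, $D=\|X-Y\|_\H^2$ and $N=\Theta(X)+\Theta(Y)$. The functions $\dv$, $\Lambda$ and $G$ without arguments are evaluated at $(X(\tau),Y(\tau))$.

In the truncated case, $\|X\|_\H$ and $\|Y\|_\H$ are bounded by a deterministic constant. Indeed, the drift of $\|X\|_\H^2$ is at most $C(1+\|X\|_\H^2)$. On any time interval where $\|X\|_\H>R_0$, its martingale part has constant quadratic variation and is therefore constant. Gronwall's lemma on these intervals bounds $X$, and the same argument then bounds $Y$. By (S.1), we thus have $G\le CN$ in both cases. We also have $\Lambda=K$ in the global case and $\Lambda\le CN$ in the truncated case.

\medskip\noindent\textbf{The equation for $D$.}
Split the difference of the drifts as
$$A(\tau,X)-\dot\sigma A(\sigma,Y)=[A(\tau,X)-A(\tau,Y)]+[A(\tau,Y)-A(\sigma,Y)]-(\dot\sigma-1)A(\sigma,Y).$$
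Applying (S.2), (S.4) and (S.3) to the three terms gives
\begin{align*}
2\langle A(\tau,X)-\dot\sigma A(\sigma,Y),X-Y\rangle&\le\Lambda D-\dv^2+4\varepsilon\sqrt{G(\dv^2+\Lambda D)}\\
&\le\tfrac32\Lambda D-\tfrac12\dv^2+8\varepsilon^2G.
\end{align*}
The difference of the noise coefficients is
$$\Sigma:=(1-\sqrt{\dot\sigma})B(\tau,X)+\sqrt{\dot\sigma}\,[B(\tau,X)-B(\tau,Y)]+\sqrt{\dot\sigma}\,[B(\tau,Y)-B(\sigma,Y)].$$
By (B.3), (B.1) and (S.4),
$$\|\Sigma\|_{L_2}^2\le C\big[\varepsilon^2(1+\|X\|_\H^2)+\Lambda D+\varepsilon^2G\big].$$
For the control we use $2(\Phi(\tau,X),X-Y)\le D/\ell+C\ell(1+\|X\|_\H^2)$. It\^o's formula now gives $\d D=b\,\d\tau+2(X-Y,\Sigma\,\d W)$, where
\begin{equation}\label{eq:b}
b+\|\Sigma\|_{L_2}^2\le-\tfrac12\dv^2+(C_1\Lambda+\ell^{-1})D+CQ,\qquad Q:=\varepsilon^2N+(\varepsilon^2+\ell)(1+\|X\|_\H^2).
\end{equation}
The extra copy of $\|\Sigma\|_{L_2}^2$ on the left will pay for a cross variation.

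\medskip\noindent\textbf{The weight.}
Let $S=\|X\|_\H^2+\|Y\|_\H^2$ and $\Gamma=e^{\kappa S}$. In the global case take $\kappa=0$.

In the truncated case, (A.3), (B.3), (S.1) and the bound in $\H$ give $\d S=b_1\,\d\tau+(q,\d W)_\U$, with $b_1\le C-c_1N$ and $\|q\|_\U\le C$, where $c_1=c/K$. So the drift of $\Gamma$ is at most $\Gamma[C(\kappa+\kappa^2)-\kappa c_1N]$. The cross variation of $\Gamma$ and $D$ has density
$$2\kappa\Gamma\,(X-Y,\Sigma q)\le\Gamma\big(\|\Sigma\|_{L_2}^2+C\kappa^2D\big).$$
Since $\Lambda\le CN$, we can fix a constant $\kappa$ such that $\kappa c_1N\ge C_1\Lambda$.

In both cases $1\le\Gamma\le C$, and by \eqref{eq:b} the drift of $\Gamma D$ is at most
$$-\tfrac12\dv^2+(C_2+\ell^{-1})\Gamma D+C_2Q.$$
The triangle inequality gives $N\le3\Theta(X)+2\dv^2$. Choose $\varepsilon_0$ with $2C_2\varepsilon_0^2\le\frac14$. The drift is then at most
$$-\tfrac14\dv^2+(C_2+\ell^{-1})\Gamma D+C\varepsilon^2\Theta(X)+C(\varepsilon^2+\ell)(1+\|X\|_\H^2).$$
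Multiply $\Gamma D$ by $\exp(-(C_2+\ell^{-1})(\tau-s))$, which lies between $e^{-C_2T-1}$ and $1$. Localize and take expectations. Since $D(s)=0$, and $\E(1+\|X(\tau)\|_\H^2)\le CM$ by \eqref{eq:energy}, we obtain \eqref{eq:clock}.
\end{proof}

The next proposition passes from time averages to a single time.

\begin{proposition}\label{prop:dyadic}
In the global case and in the truncated case, $\mu_t\in\mathcal P_2$ for every $t\in(0,T]$, and for all $k\ge0$,
\begin{equation}\label{eq:dyadic}
\int\Theta\,\d\mu_t\le\frac{CM}t,\qquad\W(\mu_t,\mu_{t,k})\le C\delta_k\sqrt{\frac Mt}.
\end{equation}
\end{proposition}

\begin{proof}
Put
$$a_k=M+\int\dv(u,0)^2\,\mu_{t,k}(\d u),\qquad a_k^*=\max_{j\le k}a_j.$$
By \eqref{eq:energy} and (S.1), $a_k^*\le C2^kM/t$. Choose $k_0\ge1$ such that $\theta_k\le\varepsilon_0/4$ for $k\ge k_0$. This choice does not depend on $t$.

Fix $k\ge k_0$ and set
$$r=2^{-k}t,\qquad\ell=r/\theta_k,\qquad s=t-\ell,\qquad I=[t-2r,t-r],\qquad I'=[t-r,t].$$
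Since $2^{-k/3}\le\theta_k\le\frac14$, we have $4r\le\ell\le t$. Let $\sigma$ be the clock on $[s,t-r]$ that maps $[s,t-2r]$ affinely onto $[s,t-r]$ and equals $\tau+r$ for $\tau\in I$. Then
$$\dot\sigma-1\le\frac r{\ell-2r}\le2\theta_k,\qquad\omega(\sigma(\tau)-\tau)\le\omega(r)\le\theta_k.$$
Lemma \ref{lem:clock} therefore applies with $\varepsilon=2\theta_k$, both to $\sigma$ and to the identity clock on $[s,t]$.

By \eqref{eq:law}, the law of $Y^\sigma$ averaged over $I$ equals the law of $Z$ averaged over $I'$. The triangle inequality through this common measure yields
\begin{align*}
\W(\mu_I,\mu_{I'})^2&\le\frac2r\,\E\int_I\dv(X,Y^\sigma)^2\,\d\tau+\frac2r\,\E\int_{I'}\dv(X,Z)^2\,\d\tau\\
&\le\frac{C\theta_k^2}r\int_{t-\ell}^t\big[M+\E\,\dv(X,0)^2\big]\d\tau+\frac{CM\ell^2}r.
\end{align*}
There is $j\in\{0,\dots,k-1\}$ with $2^{-j-1}t<\ell\le2^{-j}t$, so the last integral is at most $2\ell a_{k-1}^*$. Also $\theta_k^2\ell/r=\theta_k$, $\ell^2/r=r/\theta_k^2\le T\theta_k$ and $M\le a_{k-1}^*$. Hence $\W(\mu_I,\mu_{I'})^2\le C\theta_ka_{k-1}^*$. As $\mu_{t,k}=\mu_{I'}$ and $\mu_{t,k-1}=\frac12(\mu_I+\mu_{I'})$, it follows that
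\begin{equation}\label{eq:step}
\W(\mu_{t,k},\mu_{t,k-1})\le C\sqrt{\theta_k\,a_{k-1}^*},\qquad k\ge k_0.
\end{equation}

The function $u\mapsto(M+\dv(u,0)^2)^{1/2}$ is $1$-Lipschitz for $\dv$. By Minkowski's inequality, $\sqrt{a_k}\le\sqrt{a_{k-1}}+\W(\mu_{t,k},\mu_{t,k-1})$, and so
$$\sqrt{a_k^*}\le\big(1+C\sqrt{\theta_k}\big)\sqrt{a_{k-1}^*},\qquad k\ge k_0.$$
Because $\sum_k\sqrt{\theta_k}<\infty$, we get $\sup_ka_k^*\le Ca^*_{k_0-1}\le CM/t$. By \eqref{eq:step}, the sequence $(\mu_{t,k})_k$ is Cauchy in $\mathcal P_2$. Its limit $\nu$ satisfies both bounds in \eqref{eq:dyadic}, the finitely many $k<k_0$ being covered by enlarging $C$.

Finally, let $\varphi$ be bounded and continuous on $\H$. Its restriction to $\V$ is continuous, so $\int\varphi\,\d\mu_{t,k}\to\int\varphi\,\d\nu$. The paths of $X$ are continuous in $\H$, so the same integrals converge to $\E\varphi(X(t))$. Thus $\mu_t=\nu$.
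\end{proof}

\begin{proof}[Proof of Theorem \ref{th:reg}]
Part (iii) follows from Proposition \ref{prop:dyadic} and (S.1).

In general, let $R\ge1\vee\|x\|_\H$; for $R<\|x\|_\H$ the event in (i) is empty. Take a $1$-Lipschitz function $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,R+1]$ and to $0$ on $[R+2,\infty)$. Put $B_R(t,u)=\chi(\|u\|_\H)B(t,u)$. If $\|v\|_\H\le\|u\|_\H$, then
$$B_R(t,u)-B_R(t,v)=\chi(\|u\|_\H)[B(t,u)-B(t,v)]+[\chi(\|u\|_\H)-\chi(\|v\|_\H)]B(t,v),$$
and the last term vanishes unless $\|v\|_\H\le R+2$. So $B_R$ satisfies (B.1) with $2\Lambda+C_R$ in place of $\Lambda$. All other conditions are preserved when $K$ and $\rho$ are enlarged accordingly.

Let $X^R$ solve \eqref{eq:state} with $B_R$ in place of $B$. This is a truncated case with $R_0=R+2$, so Proposition \ref{prop:dyadic} applies to $X^R$.

The processes $X$ and $X^R$ solve the same equation until one of them reaches norm $R+1$ in $\H$. It\^o's formula for
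$$\exp\Big(-2\int_0^\tau[\Lambda(X,X^R)+L]\,\d s\Big)\|X(\tau)-X^R(\tau)\|_\H^2$$
shows that they agree up to that time. They therefore agree on $[0,T]$ on the event $\Omega_R=\{\sup_{s\le T}\|X(s)\|_\H\le R\}$. By \eqref{eq:energy}, $\P(\Omega_R^c)\le CM/R^2$.

Since $X^R(t)\in\V$ almost surely and $R$ is arbitrarily large, $X(t)\in\V$ almost surely. The first bound in \eqref{eq:dyadic} for $X^R$ gives (i). The second gives (ii), because replacing $X$ by $X^R$ changes the left side of (ii) by at most $4\P(\Omega_R^c)$.
\end{proof}

\section{Existence of optimal controls}

Hypotheses \ref{hyp:A} and \ref{hyp:S} are in force throughout this section. We begin with the compactness property used by Lisei (2002).

\begin{lemma}\label{lem:compact}
Every sequence in $\mathcal U_L$ has a subsequence that converges in the sense of $\rightharpoonup$ to an element of $\mathcal U_L$.
\end{lemma}

\begin{proof}
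The sequence is bounded at each point. A diagonal argument gives weak convergence on a countable dense subset of $[0,T]\times\H$. The common Lipschitz bound extends the convergence to every point, and the defining inequalities pass to the limit.
\end{proof}

In the next two statements, $x_n\to x$ in $\H$ and $\Phi_n\rightharpoonup\Phi$ in $\mathcal U_L$. We denote by $X_n$ and $X$ the solutions with data $(x_n,\Phi_n)$ and $(x,\Phi)$.

\begin{lemma}\label{lem:stab}
We have
$$\sup_{t\le T}\|X_n(t)-X(t)\|_\H+\int_0^T\dv(X_n,X)^2\,\d t\longrightarrow0\quad\text{in probability}.$$
In the global case, $\E\int_0^T\dv(X_n,X)^2\,\d t\to0$.
\end{lemma}

\begin{proof}
Let $\xi_n(t)=\Phi_n(t,X(t))-\Phi(t,X(t))$. The embedding $\H\subset\V^*$ is compact, so $\|\xi_n\|_{\V^*}\to0$ pointwise on $[0,T]\times\Omega$. These norms are dominated by $C(1+\sup_t\|X(t)\|_\H)$, so they tend to $0$ in $L^{\beta/(\beta-1)}([0,T]\times\Omega)$. By H\"older's inequality and \eqref{eq:energy},
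$$\epsilon_n:=\|x_n-x\|_\H^2+2\,\E\int_0^T|(\xi_n,X_n-X)|\,\d t\longrightarrow0.$$
Put $\phi_n(t)=\exp(-2\int_0^t[\Lambda(X_n,X)+L]\,\d s)$. It\^o's formula, (S.2), (B.1) and the Lipschitz bound on $\Phi_n$ give, for every stopping time $\tau\le T$,
$$\E\Big[\phi_n(\tau)\|X_n(\tau)-X(\tau)\|_\H^2+\int_0^\tau\phi_n\,\dv(X_n,X)^2\,\d t\Big]\le\epsilon_n.$$
We have $\phi_n\ge\phi_n(T)$. By \eqref{eq:energy} and the bound on $\rho$, the variables $1/\phi_n(T)$ are bounded in probability; in the global case they equal a constant. Taking $\tau=T$ proves the claims about the integral. Taking $\tau=T\wedge\inf\{t:\|X_n(t)-X(t)\|_\H\ge\eta\}$, for each $\eta>0$, proves the claim about the supremum.
\end{proof}

\begin{theorem}\label{th:cont}
If $t_n\to t$ in $(0,T]$, then $\|X_n(t_n)-X(t)\|_\V\to0$ in probability. In the global case, $\E\|X_n(t_n)-X(t)\|_\V^\beta\to0$.
\end{theorem}

\begin{proof}
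Denote the averaged laws of $X_n$ by $\mu^n_{t,k}$. Let $\varphi$ be as in Theorem \ref{th:reg}(ii). By Lemma \ref{lem:stab}, $\varphi(X_n)\to\varphi(X)$ in $L^1([0,T]\times\Omega)$. Hence $\int\varphi\,\d\mu^n_{t_n,k}\to\int\varphi\,\d\mu_{t,k}$ for each fixed $k$. For all large $R$, Theorem \ref{th:reg}(ii) then gives
$$\limsup_n|\E\varphi(X_n(t_n))-\E\varphi(X(t))|\le\frac{2C_R\,\delta_k}{\sqrt t}+\frac{2C(1+\|x\|_\H^2)}{R^2}.$$
Let $k\to\infty$ and then $R\to\infty$. The laws of $X_n(t_n)$ converge weakly on the Polish space $\V$, so they are tight in $\V$.

Given $\eta>0$, choose a compact set $\mathcal K\subset\V$ that contains each of $X_n(t_n)$ and $X(t)$ with probability at least $1-\eta$. The identity map from $(\mathcal K,\|\cdot\|_\H)$ to $(\mathcal K,\|\cdot\|_\V)$ is uniformly continuous. By Lemma \ref{lem:stab}, $X_n(t_n)\to X(t)$ in $\H$ in probability. Hence $\limsup_n\P(\|X_n(t_n)-X(t)\|_\V>\eta)\le2\eta$, which proves the first claim.

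In the global case, Lemma \ref{lem:stab} gives $\Theta(X_n)\to\Theta(X)$ in $L^1([0,T]\times\Omega)$. So $\int\Theta\,\d\mu^n_{t_n,k}\to\int\Theta\,\d\mu_{t,k}$ for each $k$. The map $\mu\mapsto(\int\Theta\,\d\mu)^{1/2}$ is $1$-Lipschitz for $\W$, and \eqref{eq:dyadic} therefore implies $\E\Theta(X_n(t_n))\to\E\Theta(X(t))$. Together with convergence in probability, this makes $\Theta(X_n(t_n))$ uniformly integrable. The second claim follows from (S.1) and Vitali's theorem.
\end{proof}

We can now solve the control problem.

\begin{theorem}\label{th:opt}
Assume Hypotheses \ref{hyp:A}, \ref{hyp:S} and \ref{hyp:F}. For every $x\in\H$, formula \eqref{eq:cost} defines a map $J:\mathcal U\to[0,\infty]$, and there is $\Phi^*\in\mathcal U$ with $J(\Phi^*)=\inf_{\mathcal U}J$.
\end{theorem}

\begin{proof}
By Theorem \ref{th:reg}, $h(X_\Phi(T))$ is a well-defined random variable. Take a minimizing sequence $(\Phi_n)$. By Lemma \ref{lem:compact} and (C), we may assume $\Phi_n\rightharpoonup\Phi^*\in\mathcal U$. By Lemma \ref{lem:stab} and Theorem \ref{th:cont}, along a further subsequence,
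$$X_{\Phi_n}\to X_{\Phi^*}\ \text{in }\V,\quad\d t\otimes\P\text{-a.e.},\qquad X_{\Phi_n}(T)\to X_{\Phi^*}(T)\ \text{in }\V,\quad\P\text{-a.s.}$$
The common Lipschitz bound shows that $\Phi_n(t,X_{\Phi_n}(t))\to\Phi^*(t,X_{\Phi^*}(t))$ weakly in $\H$, $\d t\otimes\P$-a.e. Conditions (F.1), (F.2) and Fatou's lemma give $J(\Phi^*)\le\liminf_nJ(\Phi_n)$.
\end{proof}

\begin{remark}
In the global case the minimum is finite if $f$ and $h$ are bounded by $C(1+\|u\|_\V^\beta)$ and $g$ has polynomial growth. Outside the global case we have proved only the localized moment bound of Theorem \ref{th:reg}(i), and we do not claim finiteness for unbounded $h$.
\end{remark}

\section{Counterexamples}

\subsection{Monotonicity alone is not enough}

\begin{theorem}\label{th:counter}
There are a Gelfand triple of separable Hilbert spaces with compact embedding and a hemicontinuous operator $A:\V\to\V^*$ satisfying
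$$\langle A(u)-A(v),u-v\rangle\le0,\qquad\langle A(u),u\rangle\le C-\tfrac14\|u\|_\V^2,\qquad\|A(u)\|_{\V^*}\le C+\|u\|_\V,$$
such that some solution $X\in C([0,1];\H)\cap L^2(0,1;\V)$ of $X'=A(X)$ has $X(t)\in\V$ for $0\le t<1$ and $X(1)\notin\V$.
\end{theorem}

Thus Hypothesis \ref{hyp:A} holds with $B=0$, and yet \eqref{eq:cost} is undefined for $\Phi=0$ and $T=1$.

We construct the trajectory first and the operator afterwards. If $\J:\V\to\V^*$ is the Riesz map, a bound on $X'+\J X$ in $L^\infty(0,1;\V^*)$ does not keep $X$ in $\V$. This is the classical failure of maximal regularity in the supremum norm; see Baillon (1980). Our task is to find such a curve along which $-X'$ is a monotone function of $X$. We then extend this function by the correspondence of Minty (1962) between monotone and nonexpansive maps.

\begin{proof}
\textbf{Step 1: the spaces.}
Fix $\psi\in C_c^\infty(-1,0)$ with $\psi\ge0$ and $\int\psi=1$. Fix $\gamma\in C_c^\infty(-3,1)$ such that $-\gamma'$ is nondecreasing on $(-\infty,0]$ and equals $1$ on $[-2,0]$. Constants $C$ in this proof depend only on $\psi$ and $\gamma$. Let $w_0=1$. The numbers $0<w_k\le\min(w_{k-1}/12,16^{-k})$ will be chosen inductively in Step 2.

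For $k\ge1$ let $\H_k=L^2(-1,2)$, with variable $\xi$. For $t\in[0,1]$ define
$$y_k(t)(\xi)=2^{-k}\psi\Big(\frac{\xi-t}{w_k}\Big),\qquad z_k(\xi)=2^k\gamma\Big(\frac{\xi-1}{w_k}\Big).$$
The time derivative of $y_k$ is $y_k'=-\partial_\xi y_k$. Integration by parts gives
$$m_k(t):=-(y_k'(t),z_k)=-\int\psi(\eta)\,\gamma'\Big(\eta+\frac{t-1}{w_k}\Big)\d\eta.$$
So $m_k$ is nondecreasing on $[0,1]$, vanishes for $t\le1-3w_k$, and equals $1$ for $t\ge1-w_k$.

On $H^1(-1,2)$ consider the inner product $[u,v]_k=w_k^{-1}(u,v)+w_k(\partial_\xi u,\partial_\xi v)$, with norm $|\cdot|_k$ and dual norm $|\cdot|_{k,*}$. By scaling,
$$|y_k(t)|_k+|y_k'(t)|_{k,*}\le C2^{-k},\qquad|z_k|_k\ge2^k,\qquad\|z_k\|_{\H_k}\le C2^k\sqrt{w_k}.$$
Let $\V_k$ be $H^1(-1,2)$ with the equivalent Hilbert norm
$$\|u\|_{\V_k}^2=\min_{\lambda\in\R}\big(|u-\lambda z_k|_k^2+\lambda^2\big)=|u|_k^2-\frac{[u,z_k]_k^2}{1+|z_k|_k^2}.$$
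The first expression gives
\begin{equation}\label{eq:norms}
\|u\|_{\H_k}\le C2^{-k}\|u\|_{\V_k},\qquad\|F\|_{\V_k^*}^2=|F|_{k,*}^2+\langle F,z_k\rangle^2.
\end{equation}
The second shows that the Riesz map $\J_k:\V_k\to\V_k^*$ satisfies $\J_kz_k=[z_k,\cdot\,]_k/(1+|z_k|_k^2)$. Hence $|\J_kz_k|_{k,*}\le2^{-k}$, and $\langle\J_kz_k,z_k\rangle=\|z_k\|_{\V_k}^2$ lies in $[1-4^{-k},1]$. By \eqref{eq:norms} and the definition of $m_k$,
\begin{equation}\label{eq:res}
\|y_k'(t)+m_k(t)\J_kz_k\|_{\V_k^*}\le C2^{-k}.
\end{equation}
Set $\H_0=\V_0=\R$, and let $\H=\bigoplus_{k\ge0}\H_k$ and $\V=\bigoplus_{k\ge0}\V_k$ be the Hilbert sums. Each embedding $\V_k\subset\H_k$ is dense and compact, and their norms tend to $0$. So $\V\subset\H$ is dense and compact.

\medskip\noindent\textbf{Step 2: the trajectory.}
Given $w_{k-1}$, choose a smooth nondecreasing function $c_k$ that vanishes for $t\le1-w_{k-1}$ and equals $1$ for $t\ge1-w_{k-1}/2$. Put
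$$x_k(t)=y_k(t)+c_k(t)z_k,\qquad I_k=[1-w_{k-1},1-w_k).$$
We claim that if $w_k$ is small enough, then for all $s,t\in[0,1]$,
\begin{align}
\|x_k'(t)+\J_kx_k(t)\|_{\V_k^*}&\le\mathbf 1_{I_k}(t)+C2^{-k},\label{eq:c1}\\
(x_k'(t)-x_k'(s),x_k(t)-x_k(s))&\le2^{-k}(t-s)^2.\label{eq:c2}
\end{align}
Note that $c_k$ does not depend on $w_k$, while $\|z_k\|_{\H_k}\to0$ as $w_k\to0$.

For \eqref{eq:c1}, write
$$x_k'+\J_kx_k=(c_k-m_k)\J_kz_k+(y_k'+m_k\J_kz_k)+\J_ky_k+c_k'z_k.$$
We have $0\le c_k-m_k\le\mathbf 1_{I_k}$, because $c_k=1$ wherever $m_k>0$. The second term is bounded by \eqref{eq:res}, and the third by $|y_k|_k$. The fourth has norm at most $2^{-k}$ when $w_k$ is small.

For \eqref{eq:c2}, let $s<t$, and let $\Delta$ denote the increment from $s$ to $t$. Since $(\Delta y_k',\Delta y_k)=-(\partial_\xi\Delta y_k,\Delta y_k)=0$, we have
$$(\Delta x_k',\Delta x_k)=-\Delta m_k\,\Delta c_k-\Delta c_k'\int_s^tm_k\,\d\tau+\Delta c_k'\,\Delta c_k\,\|z_k\|_{\H_k}^2.$$
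The first term is nonpositive, as $m_k$ and $c_k$ are nondecreasing. The second vanishes unless $t>1-3w_k$ and $s<1-w_{k-1}/2$. In that case $t-s\ge w_{k-1}/4$, and the term is at most
$$3w_k\|c_k'\|_\infty\le48\,w_kw_{k-1}^{-2}\|c_k'\|_\infty(t-s)^2.$$
The third term is at most $\|c_k''\|_\infty\|c_k'\|_\infty\|z_k\|_{\H_k}^2(t-s)^2$. This proves the claim, and we fix $w_k$ accordingly.

Let $x_0(t)=2e^{1-t}$, so that $x_0'+x_0=0$ and $\Delta x_0'\,\Delta x_0\le-4(t-s)^2$. Put $X=(x_k)_{k\ge0}$. For $k\ge1$,
$$\|x_k(t)\|_{\V_k}\le C2^{-k}+\mathbf 1_{[1-w_{k-1},1]}(t),\qquad\|x_k(t)\|_{\H_k}\le C2^{-k},\qquad\|x_k(1)\|_{\V_k}\ge\tfrac12-C2^{-k}.$$
Thus $X\in C([0,1];\H)\cap L^2(0,1;\V)$, $X(t)\in\V$ for $t<1$, and $X(1)\notin\V$.

The intervals $I_k$ are disjoint. By \eqref{eq:c1}, $X'(t)=(x_k'(t))_k$ belongs to $\V^*$ for $t<1$, and $X'\in L^2(0,1;\V^*)$. Define $p(t)=-\J^{-1}X'(t)\in\V$. Then \eqref{eq:c1} and \eqref{eq:c2} give, for $s,t\in[0,1)$,
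\begin{equation}\label{eq:curve}
\|p(t)-X(t)\|_\V\le C,\qquad(\Delta p,\Delta X)_\V\ge3(t-s)^2.
\end{equation}

\medskip\noindent\textbf{Step 3: the operator.}
The slack in \eqref{eq:curve} will make the extension single-valued. Take an orthonormal basis $(v_j)$ of $\V$, each element of which lies in one summand $\V_k$. Each function $p_j=(p,v_j)_\V$ extends smoothly to $[0,1]$. Choose $\lambda_j\in(0,1]$ with $\sum_j\lambda_j\|p_j\|_{C^1}^2\le1$, and define a bounded operator on $\V$ by $Sv_j=\lambda_jv_j$. Then $\|Sp(t)\|_\V\le1$ and $(\Delta p,S\Delta p)_\V\le(t-s)^2$. Hence $q=X-Sp$ satisfies
$$\|p(t)-q(t)\|_\V\le C_0,\qquad(\Delta p,\Delta q)_\V\ge0,$$
for some constant $C_0$.

It follows that the map $p(t)+q(t)\mapsto p(t)-q(t)$ is well defined and $1$-Lipschitz. Extend it to $\V$ by Kirszbraun's theorem, and compose with the projection onto the closed ball of radius $C_0$. We obtain a $1$-Lipschitz extension $N:\V\to\V$ with $\|N(z)\|_\V\le C_0$. The maps $P(z)=\frac12(z+N(z))$ and $Q(z)=\frac12(z-N(z))$ satisfy
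$$(P(z)-P(\tilde z),Q(z)-Q(\tilde z))_\V=\tfrac14\big(\|z-\tilde z\|_\V^2-\|N(z)-N(\tilde z)\|_\V^2\big)\ge0.$$

For $u\in\V$ consider the equation
\begin{equation}\label{eq:fix}
u=Q(z)+SP(z),\qquad\text{that is,}\qquad z=(1+S)^{-1}\big(2u+(1-S)N(z)\big).
\end{equation}
The last expression is $1$-Lipschitz in $z$ and has bounded range. A $1$-Lipschitz self-map of a closed ball in a Hilbert space has a fixed point (Browder (1965)), so \eqref{eq:fix} has a solution. If $z$ and $\tilde z$ are solutions for $u$ and $\tilde u$, then
\begin{equation}\label{eq:mono}
(P(z)-P(\tilde z),u-\tilde u)_\V\ge\|S^{1/2}(P(z)-P(\tilde z))\|_\V^2.
\end{equation}
Since $S$ is injective, $\Pi(u):=P(z)$ does not depend on the choice of $z$. By \eqref{eq:mono}, $\Pi$ is monotone.

Equation \eqref{eq:fix} also gives $\Pi(u)=(1+S)^{-1}(u+N(z))$. Therefore
$$\|\Pi(u)\|_\V\le\|u\|_\V+C_0,\qquad(\Pi(u),u)_\V\ge\tfrac12\|u\|_\V^2-C_0\|u\|_\V.$$
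If $u_n\to u$ in $\V$, then $\Pi(u_n)$ is bounded, and by \eqref{eq:mono} each of its coordinates converges to that of $\Pi(u)$. So $\Pi(u_n)\to\Pi(u)$ weakly, and $\Pi$ is hemicontinuous.

Finally, $z=p(t)+q(t)$ solves \eqref{eq:fix} for $u=X(t)$, so $\Pi(X(t))=p(t)$ for $t<1$. The operator $A=-\J\Pi$ has all the stated properties.
\end{proof}

In the remaining examples $T=1$, $x=0$, $\H=L^2(0,\pi)$, and $\V=H_0^1(0,\pi)$ with $\|u\|_\V=\|\partial_\xi u\|_\H$. We put $e_n(\xi)=\sqrt{2/\pi}\,\sin n\xi$, so that $\|e_n\|_\H=1$ and $\|e_n\|_\V=n$.

\begin{example}[No optimal feedback]\label{ex:flat}
Let $B=0$, and let $-A$ be the derivative of the convex $C^1$ function $\frac12(\|u\|_\V-1)_+^2$ on $\V$. Hypothesis \ref{hyp:A} holds with $\beta=2$, and $A$ vanishes on the unit ball of $\V$. Take $\mathcal U=\mathcal U_L$ and
$$f=0,\qquad g(u)=\|u\|_\H^2,\qquad h(u)=\big|1-\|u\|_\V\big|.$$
The constant feedback $\Phi_n=e_n/n$ is admissible for large $n$, and gives $X_{\Phi_n}(t)=te_n/n$. So $J(\Phi_n)=n^{-2}\to0$. If $J(\Phi)=0$, then $\Phi(t,X_\Phi(t))=0$ for almost every $t$. This forces $X_\Phi=0$ and $h(X_\Phi(1))=1$, a contradiction. The infimum is not attained.

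The argument is the same for the admissible set of Zong (2025), with the function $f_\Phi$ of that paper equal to $1$. The existence theorem stated there therefore needs an additional assumption.
\end{example}

\subsection{Dependence on time}

\begin{example}[Continuity in time is not enough]\label{ex:time}
Let $A=\partial_\xi^2$ and $\U=\R$. For a nonzero $\psi\in C_c^\infty(-4,-1)$, put
$$B(t)=\sum_{k\ge1}k^{-1/2}\,\psi(4^k(t-1))\,e_{2^k}.$$
The summands have disjoint supports in time. For $r=|t-s|$ we therefore have
$$\|B(t)-B(s)\|_\H\le C\sup_kk^{-1/2}\min(1,4^kr)\le C(\log(e/r))^{-1/2}.$$
Hypotheses \ref{hyp:A} and \ref{hyp:S} hold with this modulus, except for \eqref{eq:dini}.

Let $X_0$ be the uncontrolled solution. The variables $2^k(X_0(1),e_{2^k})$ are independent centered Gaussians with variances $k^{-1}\int e^{2\eta}\psi(\eta)^2\,\d\eta$. These variances are not summable, so $\|X_0(1)\|_\V=\infty$ almost surely. For any $\Phi\in\mathcal U_L$,
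$$X_\Phi(1)-X_0(1)=\int_0^1e^{(1-t)A}\Phi(t,X_\Phi(t))\,\d t\in\V,$$
because $\|e^{tA}\|_{\H\to\V}\le t^{-1/2}$. So $X_\Phi(1)\notin\V$ almost surely for every admissible feedback.

For the moduli $(\log(e/r))^{-\kappa}$, Theorem \ref{th:reg} thus holds when $\kappa>2$ and fails when $\kappa\le1/2$. We leave the intermediate range open.
\end{example}

\begin{example}[Paths leave $\V$]\label{ex:paths}
This behaviour of Ornstein--Uhlenbeck processes is well known; compare Iscoe et al.\ (1990). Let $A=\partial_\xi^2$ and $\Phi=0$. Take the noise $\sum_jj^{-1}e_{n_j}\,\d W_j$, with independent Brownian motions $W_j$ and increasing integers $n_j$. Hypotheses \ref{hyp:A} and \ref{hyp:S} hold.

The process $n_j(X(t),e_{n_j})$ has the law of $j^{-1}O(n_j^2t)$, where $\d O=-O\,\d t+\d W_1$ and $O(0)=0$. By ergodicity of $O$, we can take $n_j$ so large that, with probability at least $1-2^{-j}$, this process exceeds $j$ somewhere in each interval $[(i-1)/j,i/j]$, $1\le i\le j$. By the Borel--Cantelli lemma, $\|X\|_\V$ is almost surely unbounded on every nondegenerate interval. The closed sets $\{t:\|X(t)\|_\V\le n\}$ then have empty interior. By Baire's theorem, $\{t:X(t)\notin\V\}$ is almost surely dense in $[0,1]$.
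\end{example}

\section{Applications}

Let $\mathcal O\subset\R^n$ be a smooth bounded domain. In each example, $B:\H\to L_2(\U,\H)$ is an arbitrary Lipschitz map. We check Hypotheses \ref{hyp:A} and \ref{hyp:S}, so that Theorems \ref{th:reg}, \ref{th:cont} and \ref{th:opt} apply.

\subsection{Controlled quasilinear equations}

Let $\beta>\max(1,2n/(n+2))$, $\V=W_0^{1,\beta}(\mathcal O)$, $\H=L^2(\mathcal O)$, and $A(t,u)=\operatorname{div}a(t,\xi,\nabla u)$. Assume that $a$ is Borel and continuous in its last variable, and that for some $\omega$ as in Hypothesis \ref{hyp:S},
\begin{gather*}
(a(t,\xi,z)-a(t,\xi,\tilde z))\cdot(z-\tilde z)\ge c(|z|+|\tilde z|)^{\beta-2}|z-\tilde z|^2,\\
|a(t,\xi,z)|\le C|z|^{\beta-1},\qquad|a(t,\xi,z)-a(s,\xi,z)|\le\omega(|t-s|)|z|^{\beta-1}.
\end{gather*}
No potential and no continuity in $\xi$ are required. Hypothesis \ref{hyp:A} follows directly, with $\rho=0$ and $\zeta=0$.

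Let $F(z)=|z|^{(\beta-2)/2}z$, and recall that $|F(z)-F(\tilde z)|^2$ is comparable to $(|z|+|\tilde z|)^{\beta-2}|z-\tilde z|^2$. For a small $c_0>0$, set
$$\dv(u,v)=c_0\|F(\nabla u)-F(\nabla v)\|_{L^2}.$$
Composition with $F$ is a homeomorphism from $L^\beta$ onto $L^2$, and the gradients of elements of $\V$ form a closed subspace of $L^\beta$. So $\dv$ is complete and induces the norm topology. Conditions (S.1) and (S.2) are immediate. Conditions (S.3) and (S.4) follow from the Cauchy--Schwarz inequality and
$$|z|^{\beta-1}|z-\tilde z|\le C(|z|+|\tilde z|)^{\beta/2}|F(z)-F(\tilde z)|.$$
We conclude that
$$\E\|\nabla X_\Phi(t)\|_{L^\beta}^\beta\le\frac{C(1+\|x\|_{L^2}^2)}t\qquad\text{for every }t\in(0,T].$$
In particular, take $f=0$, $g=\|\cdot\|_\H^2$, and the gradient tracking cost $h(u)=\|\nabla u-\nabla\bar u\|_{L^\beta}^\beta$ with $\bar u\in\V$. Then there is an optimal feedback, and its cost is finite.

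For the same range of $\beta$, consider the porous medium or fast diffusion operator $A(u)=\Delta(|u|^{\beta-2}u)$, with $\V=L^\beta(\mathcal O)$ and $\H=H^{-1}(\mathcal O)$. Here $\langle A(u),v\rangle=-\int|u|^{\beta-2}uv$, and the same computation works with $\dv(u,v)=c_0\|F(u)-F(v)\|_{L^2}$. For $n=1$ this includes additive space-time white noise, since the embedding $L^2\subset H^{-1}$ is Hilbert--Schmidt.

\subsection{Controlled Navier--Stokes and Cahn--Hilliard equations}

For the Navier--Stokes equations with $n=2$, let $\H$ and $\V$ be the usual divergence-free subspaces of $L^2$ and $H_0^1$. Ladyzhenskaya's inequality gives
\begin{gather*}
|\langle(u\cdot\nabla)u-(v\cdot\nabla)v,u-v\rangle|\le C\|v\|_\V\|u-v\|_\V\|u-v\|_\H,\\
\|(u\cdot\nabla)u\|_{\V^*}\le C\|u\|_\V\|u\|_\H.
\end{gather*}
Also $\langle(u\cdot\nabla)u,u\rangle=0$. By Young's inequality, Remark \ref{rem:two} applies with $\rho(u)=C\|u\|_\V^2$ and $\zeta=2$. So the enstrophy is almost surely finite at each fixed positive time, and any nonnegative lower semicontinuous function of it can serve as a terminal cost.

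For the Cahn--Hilliard equation with $n\le2$, take $\H=L^2(\mathcal O)$ and $\V=\{u\in H^2(\mathcal O):\partial_\nu u=0\}$, with
$$\langle A(u),v\rangle=-(\Delta u,\Delta v)+(u^3-u,\Delta v).$$
We have $(u^3,\Delta u)\le0$ and $\|u^3-v^3\|_\H^2\le C(\|u\|_\infty^4+\|v\|_\infty^4)\|u-v\|_\H^2$. Agmon's inequality gives $\|u\|_\infty^4\le C\|u\|_\V^2\|u\|_\H^2$. Remark \ref{rem:two} therefore applies with $\rho(u)=C\|u\|_\infty^4$ and $\zeta=4$. Here the monotonicity bound involves both $\rho(u)$ and $\rho(v)$, so this verification uses the fully local form of the hypotheses.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Baillon, J.-B. (1980). Caract\`ere born\'e de certains g\'en\'erateurs de semi-groupes lin\'eaires dans les espaces de Banach. \emph{C. R. Acad. Sci. Paris} 290.
\item Bechtel, S., Veraar, M. (2023). An extrapolation result in the variational setting: improved regularity, compactness, and applications to quasilinear systems. arXiv:2311.01271.
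\item B\'enilan, P., Crandall, M. G. (1981). Regularizing effects of homogeneous evolution equations. In \emph{Contributions to Analysis and Geometry}. Johns Hopkins University Press.
\item Breit, D., Hofmanov\'a, M. (2016). On time regularity of stochastic evolution equations with monotone coefficients. \emph{C. R. Math.} 354. arXiv:1510.01643.
\item Browder, F. E. (1965). Fixed-point theorems for noncompact mappings in Hilbert space. \emph{Proc. Nat. Acad. Sci. USA} 53.
\item Coayla-Teran, E. A., Dias de Magalh\~aes, P. M., Ferreira, J. (2020). Existence of optimal controls for SPDE with locally monotone coefficients. \emph{Internat. J. Control} 93. arXiv:1704.04077.
\item Gess, B. (2012). Strong solutions for stochastic partial differential equations of gradient type. \emph{J. Funct. Anal.} 263. arXiv:1104.4243.
\item Hairer, M., Mattingly, J. C. (2008). Spectral gaps in Wasserstein distances and the 2D stochastic Navier--Stokes equations. \emph{Ann. Probab.} 36.
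\item Iscoe, I., Marcus, M. B., McDonald, D., Talagrand, M., Zinn, J. (1990). Continuity of $l^2$-valued Ornstein--Uhlenbeck processes. \emph{Ann. Probab.} 18.
\item Kruse, R., Larsson, S. (2012). Optimal regularity for semilinear stochastic partial differential equations with multiplicative noise. \emph{Electron. J. Probab.} 17. arXiv:1109.6487.
\item Lisei, H. (2002). Existence of optimal and $\varepsilon$-optimal controls for the stochastic Navier--Stokes equation. \emph{Nonlinear Anal.} 51.
\item Liu, W., R\"ockner, M. (2015). \emph{Stochastic Partial Differential Equations: An Introduction}. Springer.
\item Minty, G. J. (1962). Monotone (nonlinear) operators in Hilbert space. \emph{Duke Math. J.} 29.
\item R\"ockner, M., Shang, S., Zhang, T. (2024). Well-posedness of stochastic partial differential equations with fully local monotone coefficients. \emph{Math. Ann.} 390. arXiv:2206.01107.
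\item Villani, C. (2009). \emph{Optimal Transport: Old and New}. Springer.
\item Zong, G. (2025). Existence of optimal controls for stochastic partial differential equations with fully local monotone coefficients. arXiv:2501.02027.
\end{list}}

\end{document}
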